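\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\dft}{def}

\title{One trajectory identifies a symplectic network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic networks (SympNets) are often trained on a single trajectory, which may stay on an invariant curve or torus forever. We prove that such data can nevertheless determine a sigmoid SympNet on the whole phase space, with no genericity assumption on its weights. The competing models may be any formulas built from arithmetic operations and exponentials. Every SympNet is conjugate to one that has an affine factor or to one that satisfies an explicit condition on its weights, called admissibility. In one degree of freedom, \emph{every} non-periodic trajectory of an admissible network determines it, after a number of steps that depends only on the sizes of the models. In any dimension, a trajectory fails to determine the network exactly when the inputs of one or two neurons satisfy a linear resonance. For almost every initial state, polynomially many observations suffice. We also give a presentation of the group of SympNets, so that the data determine the weights up to explicit symmetries. The proofs apply back-propagation to the differential forms in Ax's proof of the functional Schanuel conjecture.
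\end{abstract}

\section{Introduction}

A universal approximation theorem says that a class of networks contains a good model. It does not say that the available data single out that model. For physical systems the second question is pressing, because the data often come from one run of an experiment and cover very little of the phase space. This paper answers it for data generated by a symplectic network.

We first fix notation. Write $z=(p,q)\in\R^{2d}$ and
\[
J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},\qquad \omega(v,z)=v^TJz .
\]
A differentiable map is symplectic if its Jacobian preserves $\omega$ everywhere. The flow of a Hamiltonian system $\dot z=J^{-1}\nabla H(z)$ has this property.

Jin, Zhang, Zhu, Tang and Karniadakis \cite{Jin} introduced SympNets to learn such flows, and observed that these networks form a group. The approximation theory goes back to Turaev \cite{Tur} and has been developed further in \cite{BT,Tap}. One experiment in \cite{Jin} is not explained by that theory. A small network trained on forty points of one pendulum orbit predicted orbits at other energies, although, as the authors point out, the problem is ill-posed. The difficulty is typical of Hamiltonian dynamics: a trajectory on a KAM torus never leaves a set of half the dimension of the phase space.

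Earlier identifiability results do not cover this situation. Sussmann \cite{Sus}, Fefferman \cite{Fef}, and Vla\v{c}i\'c and B\"olcskei \cite{VB} recover the weights of tanh networks from the entire input--output map. Sontag \cite{Son} identifies analytic systems from finitely many generic experiments, chosen independently. Identification from one trajectory is understood for linear systems, through persistency of excitation \cite{Wil}, and for systems linear in their parameters \cite{SRS}. For general analytic systems it is obtained in \cite{Shu} from chaos, which makes the trajectory fill a large set. The closest dynamical antecedent of our results is algebraic: polynomial H\'enon maps have no invariant algebraic curves \cite{BS}.

We show that the trajectory need not fill anything. For sigmoid SympNets that are admissible in the sense of Section~\ref{sec:arch}, we prove the following.
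\begin{itemize}
\item If $d=1$, a bounded number of steps of any non-periodic trajectory determines the network (Theorem~\ref{thm:plane}).
\item For every $d$, linear resonances of neuron inputs are the only obstruction to identification (Theorem~\ref{thm:crit}).
\item For almost every initial state, $O(ds(s^2+d))$ observations, at any times, distinguish the network from all other models, where $s$ bounds the sizes (Theorem~\ref{thm:poly}).
\item The map determines the weights, up to explicit symmetries (Theorem~\ref{thm:group}), and identification is H\"older stable on compact parameter sets (Corollary~\ref{cor:stable}).
\end{itemize}

Section~\ref{sec:setup} states the problem and Section~\ref{sec:arch} puts the architecture in a normal form. Section~\ref{sec:theory} contains the theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:sum} is a summary. The main proofs are in the appendix.

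\section{Problem setup}\label{sec:setup}

Let $\psi$ be an unknown SympNet and let $z_n=\psi^n(z_0)$ for $n\ge0$. The data are pairs $(z_n,z_{n+1})$. We ask whether a model $\Phi$ with $\Phi(z_n)=z_{n+1}$ on the data must equal $\psi$. The model need not be symplectic or share the architecture of $\psi$.

\begin{definition}
Start from the coordinate functions on $\R^m$ and append at most $s$ entries to the list. Each new entry is a real constant, the sum or product of two earlier entries, the exponential of an earlier entry, or the reciprocal of an earlier entry that has no zeros. The entries are \textbf{model functions of size at most $s$}. The set of all model functions is $\E$. A map is a \textbf{model} of size at most $s$ if each component is such a function.
\end{definition}

Model functions are real analytic, and $\E$ is closed under differentiation and under composition with models. Feedforward networks with sigmoid, tanh, SiLU, Gaussian or polynomial activations are models. So are explicit Runge--Kutta steps for Hamiltonians given by such networks.

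\begin{definition}
A trajectory is \textbf{determining} if no nonzero $u\in\E$ vanishes at all of its points.
\end{definition}

Equivalently, $\psi$ is the only model that fits the whole trajectory.

\section{Architecture}\label{sec:arch}

We use the SympNets of \cite{Jin} with the sigmoid activation $\sigma$. Their linear modules give all affine symplectic maps. Their gradient modules, which include the activation modules, are the maps
\[
(p,q)\mapsto\bigl(p+K^T\mathrm{diag}(a)\sigma(Kq+b),\,q\bigr)
\]
and the same maps with $p$ and $q$ exchanged. These modules generate the group $\Psi$ of SympNets.

\subsection{Blocks}

A \textbf{block} with direction $v\ne0$ is a map
\begin{equation}\label{eq:block}
g(z)=z+f(\lambda(z))\,v,\qquad \lambda(z)=\omega(v,z)+\text{const},\qquad
f(t)=\sum_{i}w_i\tanh(c_it+b_i).
\end{equation}
Here the sum is finite and nonempty, $w_i\ne0$, $c_i>0$, and the pairs $(c_i,b_i)$ are distinct. If $c_i$ is maximal, then $f$ has poles at the two points $(-b_i\pm\pi\sqrt{-1}/2)/c_i$, since no other term has a pole there. In particular the terms in \eqref{eq:block} are linearly independent, and $f$ determines them.

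The blocks whose direction spans a given line $\ell$ form, with the identity, an abelian group $A_\ell$. Blocks with directions $v,v'$ commute if $\omega(v,v')=0$. Conjugation by an affine symplectic map takes blocks to blocks. Since $2\sigma(t)=1+\tanh(t/2)$, a gradient module is a product of commuting blocks and a translation. Conversely, every block lies in $\Psi$. Thus the SympNets are exactly the maps
\begin{equation}\label{eq:form}
\psi=L\circ g_r\circ\cdots\circ g_1
\end{equation}
with $L$ affine symplectic and $g_k$ blocks. We write $L_0$ for the linear part of $L$.

\begin{definition}
A finite or infinite sequence of blocks is \textbf{reduced} if, whenever $j<k$ and $v_j$ is parallel to $v_k$, there is $i$ with $j<i<k$ and $\omega(v_i,v_k)\ne0$.
\end{definition}

Any finite word can be made reduced by commuting blocks and merging parallel ones.

\subsection{Unrolled networks}

Given \eqref{eq:form}, define $g_{k+r}=L^{-1}g_kL$ for $k\ge1$, with
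\[
v_{k+r}=L_0^{-1}v_k,\qquad \lambda_{k+r}=\lambda_k\circ L,\qquad f_{k+r}=f_k .
\]
The hidden states, block inputs and block outputs are the following functions of $z$:
\[
x_0=z,\qquad x_k=g_k(x_{k-1}),\qquad t_k=\lambda_k(x_{k-1}),\qquad y_k=f_k(t_k).
\]
They satisfy $\psi^n=L^n\circ x_{nr}$, $t_{k+r}=t_k\circ\psi$, and
\begin{equation}\label{eq:unroll}
x_k=z+\sum_{j\le k}y_jv_j,\qquad t_k=\lambda_k(z)+\sum_{j<k}\omega(v_k,v_j)\,y_j .
\end{equation}
A \textbf{period} is a set of indices $\{nr+1,\dots,nr+r\}$.

\begin{definition}
The network \eqref{eq:form} is \textbf{admissible} if the sequence $(g_k)_{k\ge1}$ is reduced and the vectors $v_k$ span $\R^{2d}$.
\end{definition}

The spanning condition is Kalman's controllability condition. By the Cayley--Hamilton theorem it implies that the directions in any $2d$ consecutive periods span $\R^{2d}$. We say that $\psi$ has an \textbf{affine factor} if it induces an affine map on $\R^{2d}/U$ for some proper subspace $U$. A conserved linear momentum is an example.

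\begin{lemma}\label{lem:dich}
Every SympNet is conjugate in $\Psi$ to one that is admissible or has an affine factor.
\end{lemma}

\begin{proof}
Choose a conjugate of the form \eqref{eq:form} with $r$ minimal. The span $U$ of the $v_k$ is $L_0$-invariant. If it is proper, it gives an affine factor. Suppose that $U=\R^{2d}$ and that $j<k$ violate reducedness. Conjugation by $g_1$ turns $\psi$ into $Lg_{r+1}\cdots g_2$, so we may assume $j=1$. Write $k=k_0+mr$ with $1\le k_0\le r$.

If $k_0=1$, then $v_1$ is an eigenvector of $L_0^m$ and is $\omega$-orthogonal to $v_1,\dots,v_{mr}$. It is then $\omega$-orthogonal to every $v_i$, which is impossible.

If $k_0>1$ and $m\ge1$, then $g_1$ commutes with $g_2,\dots,g_r$. Hence $\psi$ is conjugate to $Lg_r\cdots g_2(Lg_1L^{-1})$. This step can be made $m$ times, because $\omega(L_0^nv_1,v_i)=\omega(v_1,v_{i+nr})$. Afterwards, or at once if $m=0$, the first block is parallel to $g_{k_0}$ and commutes with the blocks between them. Merging the two contradicts the minimality of $r$.
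\end{proof}

For $d=1$, the second alternative consists of the conjugates of affine maps and of triangular maps $(p,q)\mapsto(p/\alpha+f(q),\,\alpha q+\beta)$.

\section{Theory of identification}\label{sec:theory}

\subsection{Algebraic properties}

\begin{theorem}[Presentation of $\Psi$]\label{thm:group}
Let $\Gamma$ be the free product of the groups $A_\ell$, modulo the relations that $A_\ell$ and $A_{\ell'}$ commute when $\omega(\ell,\ell')=0$. Then $\Psi$ is the semidirect product of $\Gamma$ and the affine symplectic group. In particular, two expressions \eqref{eq:form} with reduced words define the same map if and only if they have the same $L$ and differ by exchanges of adjacent blocks with $\omega$-orthogonal directions.
\end{theorem}

This is close to the identifiability theorem for tanh networks in \cite{VB}. We include it because it converts the results below from statements about maps into statements about weights.

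\subsection{Identification properties}

\begin{theorem}[One degree of freedom]\label{thm:plane}
For every $s$ there is an integer $n(s)$ with the following property. Let $\psi$ be a SympNet on $\R^2$ of size at most $s$ that is conjugate in $\Psi$ to an admissible one. Let $z_0$ be any point that is not periodic. If a model $\Phi$ of size at most $s$ satisfies $\Phi(z_n)=z_{n+1}$ for $0\le n<n(s)$, then $\Phi=\psi$ on $\R^2$.
\end{theorem}

A periodic trajectory is a finite set, so it is never determining. In higher dimensions there are further exceptions, and they can be described exactly.

\begin{definition}
A \textbf{resonance} is an equation with real coefficients of one of the forms
\begin{align}
\alpha_0t_k+\alpha_1t_{k+r}+\cdots+\alpha_ht_{k+hr}&=\beta &&(h\ge0,\ \alpha_h\ne0),\tag{R1}\\
t_k-\alpha t_j&=\beta &&(j<k).\tag{R2}
\end{align}
A trajectory is \textbf{resonant} if some resonance holds at $z_n$ for all $n$ in an infinite arithmetic progression.
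\end{definition}

Equation (R1) says that the input of one neuron obeys a linear recurrence in time. Equation (R2) says that the input of one neuron is an affine copy, possibly delayed, of the input of another.

\begin{theorem}[Identification criterion]\label{thm:crit}
A trajectory of an admissible SympNet is determining if and only if it is not resonant.
\end{theorem}

\begin{theorem}[Polynomially many observations]\label{thm:poly}
Let $\psi$ be admissible. There is a meagre set $\mathcal N\subset\R^{2d}$ of measure zero with the following property. If $z_0\notin\mathcal N$, then for every $s$ and every nonzero $u\in\E$ of size at most $s$,
\[
\#\{n\ge0:\ u(z_n)=0\}\le 8d\,(s+1)(s^2+s+4d+1).
\]
\end{theorem}

If $\psi$ and $\Phi$ have size at most $s$, then $\Phi-\psi$ has size at most $2s+3$. So a model $\Phi\ne\psi$ fits only $O(ds(s^2+d))$ pairs of the infinite trajectory. The theorem also applies to conjugates of admissible networks, with $s$ increased by a constant that depends on the conjugacy.

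\begin{corollary}
An admissible SympNet conserves no nonconstant function in $\E$.
\end{corollary}

\begin{proof}
If $u$ is conserved and $z_0\notin\mathcal N$, apply Theorem~\ref{thm:poly} to $u-u(z_0)$.
\end{proof}

\begin{corollary}[Stability]\label{cor:stable}
Let $(z_i)$ be a determining trajectory of $\psi$. Let $\Phi_\theta$ be a SympNet architecture with $\theta$ in a compact box, and let $W\subset\R^{2d}$ be a compact box. There are $n$ and $C,\gamma>0$ such that the following holds for all such $\theta$ and $0\le\eta\le1$. If $|\hat z_i-z_i|\le\eta$ for $i\le n$ and $|\Phi_\theta(\hat z_i)-\hat z_{i+1}|\le\eta$ for $i<n$, then
\[
\|\Phi_\theta-\psi\|_{C^1(W)}\le C\eta^\gamma .
\]
\end{corollary}

\begin{proof}
The functions $\theta\mapsto|\Phi_\theta(z_i)-z_{i+1}|^2$ belong to $\E$. By Lemma~\ref{lem:noeth} below, for some $n$ the sum $\mathcal L$ of the first $n$ of them vanishes only where all of them do. There $\Phi_\theta=\psi$. Both $\mathcal L$ and $\|\Phi_\theta-\psi\|_{C^1(W)}$ are continuous and subanalytic on the parameter box. By the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}, the second is at most a constant times a positive power of the first. The hypotheses give $\mathcal L(\theta)=O(\eta^2)$.
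\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Mechanical systems}

Let $H=|p|^2/2+V(q)$ with $\nabla V(q)=K^T\mathrm{diag}(a)\sigma(Kq+b)$, and consider the symplectic Euler map
\[
P=p-h\nabla V(q),\qquad Q=q+hP,\qquad h\ne0 .
\]
Merge parallel rows of $K$ into blocks and discard those that cancel. If $K_1,\dots,K_r$ remain, the unrolled directions are $(K_i,-nhK_i)$ for $n\ge0$. No two are parallel, so the network is admissible exactly when the $K_i$ span $\R^d$. For $d=1$, any non-periodic trajectory therefore determines any nonconstant sigmoid force. This includes trajectories on arbitrarily small invariant circles around an equilibrium.

\subsection{Resonant trajectories}

If $\psi$ is admissible on $\R^2$, then $\psi\times\psi$ is admissible on $\R^4$. Trajectories on the diagonal satisfy (R2) and are not determining. Thus Theorem~\ref{thm:plane} does not extend as stated to $d\ge2$.

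\subsection{The role of the activation}

The theorems are not consequences of analyticity alone. Replace the sigmoid by the softplus function and consider
\[
(p,q)\mapsto\bigl(q,\,-p+\log(c+e^q)\bigr),\qquad c>0 .
\]
Its directions satisfy both conditions for admissibility. In the variables $e^p,e^q$, however, it is the classical Lyness map. It conserves $(1+e^{-p})(1+e^{-q})(c+e^p+e^q)$, so none of its trajectories is determining. For $c=1$ it has order five, which also contradicts the analogue of Theorem~\ref{thm:group}.

\section{Summary}\label{sec:sum}

One trajectory of an admissible sigmoid SympNet determines the map and its reduced weights, unless the neuron inputs are resonant. In one degree of freedom only periodic trajectories fail.

The results concern data generated by a SympNet, or close to such data. The pendulum flow in \cite{Jin} is covered only to the extent that it is close to a fixed admissible network. We do not estimate $n(s)$ or the constants in Corollary~\ref{cor:stable}, and the exponent there may be very small. We make no claim that the bound in Theorem~\ref{thm:poly} is sharp, or that the weights can be found efficiently.

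\appendix
\section{Proofs of the identification theorems}

The idea is as follows. An equation $u(\psi^n(z))=0$ involves a bounded number of exponentials of its own. Back-propagating its differential through $n$ copies of $\psi$ produces a number of independent terms that grows with $n$, unless there is a resonance. For large $n$ these two facts are incompatible.

\subsection{Closed sets and cells}

``Definable'' means definable with parameters in the real exponential field. This structure is o-minimal \cite{Wilkie} and has analytic cell decomposition \cite{vdDM}. We use the following consequences; see also \cite{vdD}. A definable set is a finite union of \emph{cells}, each a point or the image of an open box under a definable analytic embedding. The number of cells is bounded in a definable family. Definable choice holds, and a definable map on an open set is analytic on some open box. A definable set with empty interior is nowhere dense and has measure zero.

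Call a set \emph{closed} if it is the common zero set of a family in $\E$. Closures below refer to this topology. Every SympNet is a homeomorphism for it. The next lemma is standard; compare \cite{Tou}.

\begin{lemma}\label{lem:noeth}
The common zero set of a family in $\E$ is that of a finite subfamily. Hence closed sets are definable and decreasing chains of them stabilize. Each closed set has finitely many irreducible components, and each component is the closure of a cell.
\end{lemma}

\begin{proof}
We prove the first claim inside any definable set, by induction on its dimension. It suffices to treat a cell. Either the whole family vanishes on the cell, or, by analyticity, one member cuts out a subset of smaller dimension. The topology is therefore Noetherian. An irreducible closed set is the union of the closures of finitely many cells, so it equals one of these closures.
\end{proof}

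\subsection{Differentials and poles}

Let $M$ be a cell of positive dimension, $A$ its ring of real analytic functions, and $\mathbb K$ the fraction field of $A$. Let $\Omega$ be the $\mathbb K$-space of K\"ahler differentials of $\mathbb K$ over $\R$. Thus $\dd$ is the universal $\R$-linear derivation, and elements of $\mathbb K$ are algebraically independent over $\R$ exactly when their differentials are linearly independent. For $a\in A$ put
\[
\delta_a=e^{-a}\,\dd e^a-\dd a .
\]
This is $\Q$-linear in $a$ and vanishes on constants. Let $\W$ be the $\mathbb K$-span of all $\delta_a$. The following lemma is the main step in Ax's theorem \cite{Ax}.

\begin{lemma}[Ax]\label{lem:ax}
If $a_1,\dots,a_n\in A$ are $\Q$-linearly independent modulo constants, then $\delta_{a_1},\dots,\delta_{a_n}$ are $\mathbb K$-linearly independent. If $M$ is open in $\R^{2d}$, the components of $\dd z$ are linearly independent modulo $\W$.
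\end{lemma}

\begin{proof}
Each coordinate derivation $D$ of $M$ acts on $\Omega$ by $f\,\dd g\mapsto Df\,\dd g+f\,\dd(Dg)$, and this action kills every $\delta_a$. Take a shortest relation $\sum c_i\delta_{a_i}=0$, with one coefficient equal to $1$. Applying these derivations shows that all $c_i$ are real.

Write $c_i=\sum_jn_{ij}\gamma_j$, with integers $n_{ij}$ and $\Q$-independent reals $\gamma_j$, and put $b_j=\sum_in_{ij}a_i$. Then $\sum_j\gamma_je^{-b_j}\dd e^{b_j}=\dd(\sum_j\gamma_jb_j)$. By \cite[Proposition 4]{Ros}, an identity $\sum_j\gamma_j\,\dd u_j/u_j=\dd v$ with $\Q$-independent constants $\gamma_j$ forces each $u_j$ to be algebraic over the ground field. Thus each $b_j$ is constant. So all $n_{ij}$ vanish, a contradiction.

For open $M$, the coordinate derivations define functionals on $\Omega$ that kill $\W$ and are dual to $\dd z$.
\end{proof}

\begin{lemma}\label{lem:chain}
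Let $u$ be given by a list of operations whose exponentials are $e^{a_1},\dots,e^{a_\rho}$. Let $\iota$ map $M$ analytically into the open set where the list is defined. If $U$ is $u$ or any of its partial derivatives, then $\dd(U\circ\iota)-(\nabla U\circ\iota)\,\dd\iota$ lies in the span of $\delta_{a_1\circ\iota},\dots,\delta_{a_\rho\circ\iota}$.
\end{lemma}

\begin{proof}
The algebra generated by the entries of the list is closed under partial derivatives. Modulo the stated span, the expression is a derivation in $U$ on this algebra. It vanishes on the coordinates. If it vanishes on $a_l$, it vanishes on $e^{a_l}$. By induction it vanishes on every entry.
\end{proof}

Now restrict the functions $z,t_k,y_k$ to a cell $M\subset\R^{2d}$. The \emph{arguments} of block $k$ are the functions $c_it_k+b_i$ from \eqref{eq:block}. For a finite set $B$ of indices, let $X_B\subset A/\R$ be the $\Q$-span of their arguments. Let $E_B$ be the field generated over $\R$ by the $e^{2a}$ for these arguments $a$. It contains $f_k(t_k)$ and $f_k'(t_k)$ for $k\in B$. Put
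\[
\dft B=\dim X_B-\trdeg_\R E_B .
\]
This is nonnegative and does not decrease when $B$ grows. For $B=[n]:=\{1,\dots,n\}$, all the arguments lie in $E_B(z)$ by \eqref{eq:unroll}. Lemma~\ref{lem:ax} therefore gives
\begin{equation}\label{eq:def}
\trdeg_\R E_{[n]}(z)\ge\dim X_{[n]},\qquad\text{and hence}\qquad \dft B\le2d\ \text{ for every }B .
\end{equation}

Call a family of inputs $t_j$ \emph{separated} on $M$ if none is constant and none is an affine function of another.

\begin{lemma}\label{lem:pole}
Let $(t_j)_{j\in B}$ be separated. Let $\R\subset F\subset\mathbb K$ be a field and $X'\subset X_B$ a subspace whose elements have exponentials algebraic over $F$. Assume $\trdeg_FFE_B=\dim(X_B/X')$. Suppose that
\[
\sum_{j\in B}\beta_jh_j(t_j)\in F,\qquad \beta_j\in F,\quad h_j\in\{f_j,f_j'\}.
\]
Then every block $j$ with $\beta_j\ne0$ has an argument in $X'$.
\end{lemma}

\begin{proof}
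Let $a=c_it_j+b_i$ be an argument of such a block with $c_i$ maximal, and suppose $a\notin X'$. By separation, any other argument of the form $\kappa a$ with $\kappa\in\Q$ belongs to the same block, and so $0<\kappa<1$. Let $N\ge1$ be a common denominator of these numbers $\kappa$, and put $\eta=e^{2a/N}$.

Work over an algebraic closure $\bar F$. Modulo $\bar F^*$, the group generated by $\eta$ and all $e^{2a'}$, with $a'$ an argument, is free abelian of rank $\dim(X_B/X')$. By assumption a basis $\tau$ is algebraically independent over $\bar F$. So these functions are monomials on the torus with coordinates $\tau$, and $\eta$ is not constant. Let $D$ be a component of the hypersurface $\eta=\exp(\pi\sqrt{-1}/N)$. It is a translate of a subtorus of codimension one, and $\tanh a$ and $\tanh'a$ have poles along it.

Suppose that another argument $a'$ gives a pole along $D$, that is, $e^{2a'}=-1$ on $D$. The exponent of this monomial is then a rational multiple of that of $\eta$. So $e^{2(ma'-m'a)}\in\bar F$ for some integers $m\ne0$ and $m'$. Evaluation on $D$ shows that this element is $\pm1$, whence $ma'=m'a$. Thus $a'=\kappa a$ with $0<\kappa<1$. But then $e^{2a'}=\eta^{N\kappa}=\exp(\kappa\pi\sqrt{-1})\ne-1$ on $D$.

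Exactly one term of the sum therefore has a pole along $D$, and the sum is not in $F$.
\end{proof}

We shall refer to the following condition on a cell $M$:
\begin{equation}\tag{I}
1,\ \text{the coordinates of }z,\ y_1,\ y_2,\ \dots\ \text{ are linearly independent over $\R$ on $M$.}
\end{equation}
For a reduced sequence, (I) up to $y_{k-1}$ implies that $t_1,\dots,t_k$ are separated. Indeed, \eqref{eq:unroll} shows that they are not constant. If $t_l=\alpha t_j+\beta$ with $j<l\le k$, it also gives $v_l=\alpha v_j$ and $\omega(v_l,v_i)=0$ for $j<i<l$, contrary to reducedness.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:group}.}
We claim that every reduced sequence satisfies (I) on every open cell. Suppose this holds up to $y_{k-1}$, so that $t_1,\dots,t_k$ are separated. With $F=\R(z)$, the two parts of Lemma~\ref{lem:ax} give $\trdeg_FFE_{[k]}=\dim X_{[k]}$. By Lemma~\ref{lem:pole} with $X'=0$, the functions $1,y_1,\dots,y_k$ are linearly independent over $F$. This proves the claim by induction.

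By \eqref{eq:unroll}, a nonempty reduced word is therefore never an affine map. Hence the natural surjection from the semidirect product onto $\Psi$ is injective. The last assertion follows from the normal form theorem for graph products \cite{Green}: two reduced words give the same element of $\Gamma$ exactly when they differ by the defining commutations.\hfill$\square$

\subsection{A lower bound for back-propagation}

From now on $\psi$ is admissible. The intersection of $\W$ with the span of $\dd z$ is finite-dimensional. It therefore lies in the span of finitely many forms $\delta_a$; let $\rho_M$ be the least number needed. By Lemma~\ref{lem:ax}, $\rho_M=0$ if $M$ is open.

\begin{lemma}\label{lem:key}
Assume that $M$ satisfies \emph{(I)}. Let $1\le G\le n$, and let $\xi\ne0$ and $\xi^{(i)}$ be row vectors in $\mathbb K^{2d}$. If
\[
\xi\,\dd x_{nr}+\sum_{i=0}^{n-G}\xi^{(i)}\,\dd x_{ir}
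\]
lies in the span of $\rho$ forms $\delta_a$, then $G<8d\,(\rho+\rho_M+4d+1)$.
\end{lemma}

\begin{proof}
Put $h=\rho+\rho_M+4d+1$ and suppose $G\ge8dh$. Write $N=nr$, $N_0=(n-G)r$, and $f_k'$ for $f_k'(t_k)$.

\emph{Step 1: back-propagation.} With the coefficients of block $k$, put
\[
\epsilon_k=\dd y_k-f_k'\,\dd t_k=\sum_iw_i\tanh'(c_it_k+b_i)\,\delta_{c_it_k+b_i}\in\W .
\]
Set $\xi_N=\xi$, and for $N_0<k\le N$ define
\begin{equation}\label{eq:adj}
\mu_k=\xi_kv_k,\qquad \xi_{k-1}=\xi_k+\mu_kf_k'\,\omega(v_k,\cdot).
\end{equation}
Each step of this recursion is invertible, so no $\xi_k$ is zero. Moreover $\xi_k\,\dd x_k=\xi_{k-1}\,\dd x_{k-1}+\mu_k\epsilon_k$. Continue in the same way below $N_0$, adding $\xi^{(i)}$ at index $ir$. The given form becomes $\zeta\,\dd z+\sum_{k\le N}\mu_k\epsilon_k$ for some row vector $\zeta$. Then $\zeta\,\dd z\in\W$, so
\begin{equation}\label{eq:rank}
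\sum_{k\le N}\mu_k\epsilon_k=\sum_{l=1}^{\rho+\rho_M}\kappa_l\,\delta_{a_l}
\end{equation}
for some $\kappa_l\in\mathbb K$ and $a_l\in A$. Let $F$ be generated over $\R$ by the $\kappa_l$ and the entries of $\xi$. Then $\trdeg_\R F\le\rho+\rho_M+2d$.

\emph{Step 2: $\mu_j\in F$ for $N_0<j\le N$.} By (I), there is an $\R$-linear map $\Lambda:A\to\R$ that sends $y_j$ to $1$ and kills $1$, the coordinates of $z$, and all other $y_i$. By Lemma~\ref{lem:ax}, the rule $\delta_a\mapsto\Lambda(a)$ defines a $\mathbb K$-linear functional on $\W$. It sends $\epsilon_k$ to $f_k'\Lambda(t_k)$. Applying it to \eqref{eq:rank} and using \eqref{eq:unroll} gives
\[
\sum_{j<k\le N}\mu_kf_k'\,\omega(v_k,v_j)\in F .
\]
By \eqref{eq:adj} the left side equals $\mu_j-\xi v_j$, which proves the claim.

\emph{Step 3: a window independent of $F$.} Among the last $G$ periods choose $h$ disjoint segments of $8d$ periods each. Let $I_1,\dots,I_h$ consist of the last $6d$ periods of these segments.

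A real linear combination of the $t_k$ with $k\in I_l$ has the form
\[
\text{const}+\omega(v,x_{j_0})+\sum_{j\in I_l}\beta_jy_j,\qquad j_0=\min I_l-1 .
\]
Suppose it is not constant, and expand it by \eqref{eq:unroll}. The largest index of a $y_j$ that occurs lies in the $l$-th segment, since the directions of the first $2d$ periods of that segment span $\R^{2d}$. By (I), the sum of the spaces $X_{I_l}$ is therefore direct. For $B=\bigcup_lI_l$, \eqref{eq:def} now gives
\[
\sum_{l=1}^h\trdeg_FFE_{I_l}\ \ge\ \trdeg_FFE_B\ \ge\ \sum_{l=1}^h\dim X_{I_l}-2d-\trdeg_\R F\ >\ \sum_{l=1}^h(\dim X_{I_l}-1).
\]
So some window $I=I_l$ has $\trdeg_FFE_I=\dim X_I$. By Lemma~\ref{lem:pole} with $X'=0$, the elements $1$ and $f_k'$, $k\in I$, are linearly independent over $F$.

\emph{Step 4: the contradiction.} Let $m=\max I$. For $j\in I$, \eqref{eq:adj} gives
\begin{equation}\label{eq:window}
\xi_mv_j=\mu_j-\sum_{j<k\le m}\mu_k\,\omega(v_k,v_j)\,f_k' .
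\end{equation}
Divide $I$ into thirds. The directions in each third span $\R^{2d}$. By Step 2, the entries of $\xi_m$ lie in the $F$-span of $1$ and the $f_k'$, $k\in I$.

Fix $k$ in the middle third, and let $\chi\in F^{2d}$ be the coefficient of $f_k'$ in $\xi_m$. For $j$ in the last third, \eqref{eq:window} gives $\chi v_j=0$, so $\chi=0$. For $j$ in the first third it then gives $\mu_k\,\omega(v_k,v_j)=0$, so $\mu_k=0$.

By \eqref{eq:adj}, $\xi_k$ is now independent of $k$ on the middle third and annihilates all of its directions. Hence it is zero, which contradicts Step 1.
\end{proof}

\subsection{Invariant sets}

\begin{lemma}\label{lem:inv}
Let $M$ be a cell whose closure $Y$ satisfies $\psi^m(Y)=Y$ for some $m\ge1$. If no resonance holds identically on $M$, then $Y=\R^{2d}$.
\end{lemma}

\begin{proof}
The inputs are separated on $M$, so $\dim M>0$. A function $u\in\E$ vanishes on $M$ if and only if $u\circ\psi^m$ does. We first prove (I).

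Suppose that $\sum_{j\in C}\beta_jy_j$ is constant on $M$, where $C$ is finite and nonempty and all $\beta_j\ne0$. The same relation holds with all indices shifted by $imr$, for every $i\ge0$. By \eqref{eq:def} there is a finite set $B$ with $\dft B$ maximal. Fix $k\in C$. As (R1) fails, for some $i$ the input $t_{k+imr}$ is not in the real span of $1$ and $(t_j)_{j\in B}$. Put $C'=C+imr$. Since $\dft(B\cup C')=\dft B$, Lemma~\ref{lem:pole} applies to $C'$ with $F=E_B$ and $X'=X_{C'}\cap X_B$. It puts an argument of block $k+imr$ in $X_B$, a contradiction.

Next suppose that $w=\alpha z+\sum_j\beta_jy_j+\beta$ vanishes on $M$, with a real row vector $\alpha\ne0$. Then so does
\[
w\circ\psi^n=\alpha L_0^n\Bigl(z+\sum_{j\le nr}y_jv_j\Bigr)+\sum_j\beta_jy_{j+nr}+\text{const}
\]
whenever $m$ divides $n$. For $n\ge2d$, the spanning condition shows that some $y_j$ occurs here, and the largest such index is $nr$ plus a constant. A suitable combination of $2d+1$ of these relations has no $z$-term and a nonzero $y$-part. This was just excluded, so (I) holds.

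If $Y\ne\R^{2d}$, some nonzero $u\in\E$ vanishes on $Y$. After replacing $u$ by one of its partial derivatives, we may assume that $\nabla u$ does not vanish identically on $Y$. Let $u$ have size at most $s$. For every positive multiple $n$ of $m$, the function $u\circ\psi^n$ vanishes on $M$, while $\xi=(\nabla u\circ\psi^n)L_0^n$ does not. By Lemma~\ref{lem:chain}, $\xi\,\dd x_{nr}$ lies in the span of $s$ forms $\delta_a$. Lemma~\ref{lem:key} with $G=n$ bounds $n$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:crit}.}
Let $Y_n$ be the closure of $\{z_i:i\ge n\}$. These sets decrease, and $\psi(Y_n)=Y_{n+1}$. By Lemma~\ref{lem:noeth} and the invertibility of $\psi$, we have $\psi(Y_0)=Y_0$. So $\psi$ permutes the irreducible components of $Y_0$. A component $Y$ containing $z_0$ is the closure of a cell $M$ and is invariant under some $\psi^m$. A resonance on $M$ would hold at every $z_{im}$. If the trajectory is not resonant, Lemma~\ref{lem:inv} thus gives $Y=\R^{2d}$, and the trajectory is determining.

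For the converse, we first note that no resonance holds on all of $\R^{2d}$. There (I) holds, which excludes (R2). To exclude (R1), compose with a power of $\psi$ so that $k>2dr$. Then some $y_j$ occurs in $t_k$. If $j$ is the largest such index, $y_{j+hr}$ occurs in the last term of (R1) and in no other term.

So a resonant trajectory gives a nonzero $w\in\E$ that vanishes at $z_{n_0+im}$ for all $i\ge0$. The nonzero function $\prod_{i=0}^{m-1}w\circ\psi^{n_0+i}$ vanishes on the whole trajectory.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:poly}.}
Put $G=8d(s^2+s+4d+1)$. Any set of more than $(s+1)G$ nonnegative times contains $n_1<\dots<n_{s+1}$ with $n_1\ge G$ and $n_{i+1}-n_i\ge G$.

Fix such times, and fix the pattern of a list of at most $s$ operations. Write the resulting function as $u(x,\theta)$, where $\theta\in\R^s$ holds the constants. The set $\Theta$ of parameters for which the list defines a nonzero model function is definable. So is the set
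\[
Z=\{z:\ \text{there is }\theta\in\Theta\text{ with }u(\psi^{n_i}(z),\theta)=0\text{ for all }i\}.
\]
There are countably many choices of $s$, pattern and times. It therefore suffices to show that each $Z$ has empty interior, and to take for $\mathcal N$ their union.

Suppose that $Z$ has an interior point. Then on some open box $M$ we can choose $\theta=\theta(z)$ analytically. Put $\iota_i=(\psi^{n_i},\theta)$. Since $u(\cdot,\theta(z))$ is analytic and nonzero, for each $i$ there is an $x$-derivative $U_i$ of $u$, possibly of order zero, with $U_i\circ\iota_i\equiv0$ and $\nabla_xU_i\circ\iota_i\not\equiv0$. By Lemma~\ref{lem:chain} there are $\xi_i\ne0$ and $\eta_i\in\mathbb K^s$ such that
\[
\xi_i\,\dd x_{n_ir}+\eta_i\,\dd\theta
\]
lies in the span of $s$ forms $\delta_a$.

The $s+1$ vectors $\eta_i$ are linearly dependent. The corresponding combination of these forms has no $\dd\theta$-term and lies in the span of $s(s+1)$ forms $\delta_a$. The open cell $M$ satisfies (I) and has $\rho_M=0$. Apply Lemma~\ref{lem:key}, with $n$ the largest time that occurs in the combination. It gives $G<8d(s^2+s+4d+1)$, a contradiction.\hfill$\square$

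\subsection{One degree of freedom}

\begin{lemma}\label{lem:curve}
Let $d=1$. Let $M$ be a one-dimensional cell whose closure $Y\ne\R^2$ satisfies $\psi^m(Y)=Y$. Then a positive power of $\psi$ is the identity on $Y$.
\end{lemma}

\begin{proof}
In the plane, reducedness gives $\omega(v_{k+1},v_k)\ne0$ for all $k$. Let $S_n$ be the real span of $1,t_1,\dots,t_n$ on $M$, and let $S=\bigcup_nS_n$. We first show that $S$ is finite-dimensional.

Put $F_n=E_{[n]}(z)$, so that $S_{n+1}\subset F_n$. The integers $\trdeg_\R F_n-\dim X_{[n]}$ do not increase, and they are nonnegative by \eqref{eq:def}. So they are constant for $n\ge n_0$, say.

Suppose that $t_n\notin S_{n-1}$ for some $n>n_0$. Then $X_{\{n\}}\cap X_{[n-1]}=0$, and hence $\trdeg_{F_{n-1}}F_n=\dim X_{\{n\}}$. Lemma~\ref{lem:pole} gives $y_n\notin F_{n-1}$. By \eqref{eq:unroll}, $t_{n+1}\notin F_{n-1}$, and so $t_{n+1}\notin S_n$. By induction, $1,t_n,t_{n+1},\dots$ are linearly independent. Any resonance on $M$ could be shifted by a multiple of $mr$ into this range of indices, so there is none. Lemma~\ref{lem:inv} then gives $Y=\R^2$, contrary to assumption. Thus $S=S_{n_0}$.

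We regard $S$ as a space of functions on $Y$. Since $t_k=\lambda_k(x_k)$ and $t_{k+1}=\lambda_{k+1}(x_k)$, it contains the coordinates of $x_k$ for $k\ge1$. It therefore contains $y_k$ for $k\ge2$. The operator $Tw=w\circ\psi^m$ maps $S$ injectively into itself, and so is invertible. In particular $S$ is spanned by $1$ and the $t_k$ with $k\ge2$.

Let $\bar H$ be the closure of $\{T^n:n\ge0\}$ in $\mathrm{End}(S)$, for the topology defined by $\E$. Multiplication by a fixed matrix is continuous in this topology, so $\bar H$ is a semigroup. If $R\in\bar H$ is invertible, the chain $\bar H\supset R\bar H\supset\cdots$ stabilizes, and hence $R^{-1}\in\bar H$. So $H=\bar H\cap\mathrm{GL}(S)$ is a Lie subgroup of $\mathrm{GL}(S)$. Being definable, it has finitely many connected components. Every $R\in H$ satisfies
\[
R1=1,\qquad (Ry_k)(z)=f_k\bigl((Rt_k)(z)\bigr)\quad(z\in Y,\ k\ge2),
\]
because these are closed conditions that hold for the powers of $T$.

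Let $B$ be in the Lie algebra of $H$, and fix $z\in Y$ and $k\ge2$. The function $\varphi(\tau)=(e^{\tau B}t_k)(z)$ is entire. On the real line $f_k\circ\varphi$ agrees with the entire function $(e^{\tau B}y_k)(z)$. If $\varphi$ were not constant, Picard's theorem would make it hit one of the two poles of $f_k$ noted after \eqref{eq:block}. So $\varphi$ is constant. It follows that $Bt_k=0$ for $k\ge2$, and also $B1=0$. Thus $B=0$.

Hence $H$ is finite and $T$ has finite order. Since $S$ contains the coordinates of the injective map $x_1$, the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:plane}.}
Lemma~\ref{lem:curve} is invariant under conjugation in $\Psi$, so it applies to $\psi$. Suppose that a component $u$ of $\Phi-\psi$ is nonzero. Its zero set $Z$ has dimension at most one and is a union of at most $C$ cells. The set $Z'=\bigcap_{i=0}^C\psi^{-i}(Z)$ is a union of at most $C'$ cells. Both bounds depend only on $s$, because the sets range over finitely many definable families. Put $n(s)=C+C'+1$.

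The $C'+1$ distinct points $z_0,\dots,z_{C'}$ lie in $Z'$, so one of them lies in a one-dimensional cell $M$ of $Z'$. Each arc $\psi^i(M)$, $0\le i\le C$, lies in $Z$. By o-minimality it shares a subarc with some cell of $Z$, and by analyticity it has the same closure as that cell. Two of these $C+1$ arcs therefore have the same closure. So the closure $Y\subset Z$ of $M$ is invariant under a positive power of $\psi$. By Lemma~\ref{lem:curve} every point of $Y$ is periodic. Then $z_0$ is periodic, a contradiction.\hfill$\square$

\end{document}
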